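\documentclass[letterpaper,10pt,journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\R}{\mathbb{R}}

\title{Worst-case lag requirements for norm-based constraint tightening in output-feedback predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The data-driven output-feedback controller of Kl\"oppelt et al.\ tightens its constraints by powers of the $\infty$-norm of an extended state matrix. This matrix comes from a difference equation whose lag $\ell$ may exceed the system order $n$, and the equation is then not unique. We ask how small the $\infty$-norm $\eta_\ell$ of its autoregressive block can be made. For every linear time-invariant system and all $\ell\geq n$, we prove $\eta_\ell\leq 2\sqrt n\,M\,16^{n^2/\ell}$, where $M$ is the product of the moduli of the unstable eigenvalues. For lags polynomial in $n$, some single-output systems attain this bound up to the constants in front and in the exponent. Among systems of spectral radius at most one, the worst-case lag needed to reach any fixed level above one is exponential in $n$. Among systems of spectral radius at most $\rho<1$, such as pre-stabilized loops, the worst-case lag needed for $\eta_\ell\leq1$ is $(1+o(1))\,n(1+\rho)/(1-\rho)$ as $n\to\infty$, uniformly in $\rho$. This is also the worst-case number of steps that determine a maximal output admissible set under hypercube constraints. Beyond the threshold, the error of a Hankel-matrix prediction can be bounded without observability constants, given a bound on the accumulated disturbance.
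\end{abstract}

\section{Introduction}\label{sec:intro}

Data-driven model predictive control (MPC) based on Willems' fundamental lemma \cite{Willems} replaces the system model by Hankel matrices of a recorded trajectory, and the state by a window of recent inputs and outputs, see Coulson et al.\ \cite{Coulson} and Berberich et al.\ \cite{BerberichA}. With exact measurements, every window that is at least as long as the system order gives the same prediction. With disturbances, errors inside the window are passed on to the prediction, and a constraint tightening has to cover their amplification.

In the tightening by Berberich et al.\ \cite{BerberichB}, this amplification appears through observability constants, which are computed from noise-free data. Wang and Angeli \cite{Wang} recently obtained a tube-based scheme from noisy data, with an input-output version for single-input single-output systems of known order. Both works concern measurement noise. Process disturbances are treated by Kl\"oppelt et al.\ \cite{Kloeppelt}, whose output-feedback tightening contains the powers $\eta_A^k$ of a bound $\eta_A$ on the $\infty$-norm of an extended state matrix. They point out that this can be conservative. They also allow the system order to be replaced by any upper bound $\ell$. Taken together, these two remarks raise a question. A longer lag creates free coefficients in the underlying difference equation. Can they be used to make the norm small, and how long does the lag have to be?

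Qualitative answers are known for stable systems. A difference equation whose autoregressive coefficients have absolute sum below one is called superstable, and a stable equation becomes superstable after multiplication by a suitable polynomial, compare Blanchini and Sznaier \cite{Blanchini} and Polyak and Halpern \cite{Polyak}. Miller et al.\ \cite{Miller} use superstability for data-driven design. The freedom in over-parametrized equations has recently been studied by Lee et al.\ \cite{Lee} and Dinh et al.\ \cite{Dinh}, with regard to the stability of the added modes. As we will see, the required lag is also the number of steps that determine the maximal output admissible set of Gilbert and Tan \cite{Gilbert}. Ossareh and Kolmanovsky \cite{Ossareh} give procedures that bound this number for a given system. We are not aware of sharp bounds in terms of the order and the spectral radius.

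The closest quantitative results come from analysis. Let $\eta_\ell$ be the smallest $\infty$-norm of the autoregressive block at lag $\ell$, let $n$ be the order, and let $M$ be the product of the moduli of the unstable eigenvalues. If all eigenvalues are unstable, a theorem by Sch\"affer \cite{Schaeffer}, as reformulated by Gluskin et al.\ \cite{Gluskin}, gives $\lim_{\ell\to\infty}\eta_\ell\leq\sqrt{en}\,M$, without specifying a lag. Queff\'elec \cite{Queffelec} showed that the factor $\sqrt n$ is needed. For finite lags, a construction by Hal\'asz \cite{Halasz} from the theory of power sums gives a bound of order $nM$ at $\ell=n^2$. For stable matrices, Szehr et al.\ \cite{SRW} bound powers in terms of the spectrum.

In this paper, we identify three scales for the lag. First, for all $\ell\geq n$ we prove $\eta_\ell\leq2\sqrt n\,M\,16^{n^2/\ell}$, together with a worst-case lower bound of the same form for polynomial lags. Thus, the order of Sch\"affer's bound is reached at lag $n^2$, and in general at no lag of smaller order. Second, for spectral radius at most one, the remaining factor $\sqrt n$ can be lowered to any constant above one, but in the worst case only with an exponential lag. Third, for spectral radius at most $\rho<1$, the worst-case lag at which $\eta_\ell$ reaches one is asymptotic to $n(1+\rho)/(1-\rho)$ for large $n$. All results concern the constants that enter a tightening. We do not propose a new MPC scheme, and we do not compute the optimal equation from noisy data.

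Section \ref{sec:setup} defines $\eta_\ell$ and relates it to $\eta_A$. Section \ref{sec:general} treats arbitrary systems and Section \ref{sec:stable} pre-stabilized ones. Section \ref{sec:example} revisits the example of \cite{Kloeppelt}, and Section \ref{sec:conclusion} concludes.

\emph{Notation:} For a matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum and $\rho(\cdot)$ is the spectral radius. For a polynomial or power series, $\norm{\cdot}_1$ is the absolute sum of its coefficients. The indeterminate $q$ acts on sequences as the backward shift. We write $y_{[i,j]}$ for the stacked samples $y_i,\dots,y_j$ and $H_L(y)$ for the Hankel matrix of depth $L$.

\section{Problem setup and preliminaries}\label{sec:setup}

We consider the system
\begin{equation}\label{eq:sys}
 x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\R^n$, $\norm{w_k}_\infty\leq w_{\max}$, and any number of inputs and outputs. The eigenvalues of $A$ are $\lambda_1,\dots,\lambda_n$, and
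\begin{equation*}
 M(A)=\prod_{i=1}^n\max\{1,|\lambda_i|\}
\end{equation*}
is the Mahler measure. A \emph{free response} is a sequence $y_k=CA^kx_0$, $k\geq0$. The largest effect of $k$ disturbance samples on the output is
\begin{equation*}
 \bar d_k=w_{\max}\norm{\begin{bmatrix}CE&CAE&\dots&CA^{k-1}E\end{bmatrix}}_\infty,
\end{equation*}
and we put $\bar d_\infty=\sup_k\bar d_k$. Our upper bounds do not need minimality of \eqref{eq:sys}. The worst-case examples are minimal realizations of $1/\det(zI-A)$ for a prescribed characteristic polynomial. Their free responses are all real solutions of the associated scalar recurrence.

A \emph{representation of lag $\ell$} is an equation
\begin{equation}\label{eq:arx}
 y_k=\sum_{j=1}^{\ell}F_jy_{k-j}+\sum_{j=0}^{\ell}G_ju_{k-j}+\tilde w_k
\end{equation}
in which $\tilde w_k=0$ for all undisturbed trajectories of \eqref{eq:sys}. A block $F=[F_1\ \dots\ F_\ell]$ occurs in a representation if and only if
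\begin{equation}\label{eq:annih}
 CA^\ell=\sum_{j=1}^{\ell}F_jCA^{\ell-j},
\end{equation}
since \eqref{eq:annih} says that $y_k-\sum_jF_jy_{k-j}$ does not depend on $x_{k-\ell}$. The residual $\tilde w_k$ is then a linear function of $w_{[k-\ell,k-1]}$, and its largest norm $\tilde w_{\max}$ depends on the representation. Evaluating it for $x_{k-\ell}=0$ and $u=0$ gives
\begin{equation}\label{eq:wtilde}
 \tilde w_{\max}\leq(1+\norm{F}_\infty)\,\bar d_\ell .
\end{equation}

\begin{definition}
The autoregressive gain $\eta_\ell$ of \eqref{eq:sys} is the minimum of $\norm{F}_\infty$ subject to \eqref{eq:annih}, with $\eta_\ell=\infty$ if \eqref{eq:annih} has no solution.
\end{definition}

Kl\"oppelt et al.\ \cite[Section IV]{Kloeppelt} realize \eqref{eq:arx} with the state $\xi_k=(u_{[k-\ell,k-1]},y_{[k-\ell,k-1]})$, apply $u_k=\tilde K\xi_k+\nu_k$, and use a constant $\eta_A\geq\lVert\tilde A_K\rVert_\infty$, where $\tilde A_K$ is the resulting state matrix. Suppose that $D=0$ and $\ell\geq2$. The block row of $\tilde A_K$ that produces $y_k$ then consists of $G_1,\dots,G_\ell$ and $F$, whatever $\tilde K$ is. The remaining rows are shifts and the rows of $\tilde K$. Hence,
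\begin{equation}\label{eq:etaA}
 \eta_A\geq\max\{1,\eta_\ell\}\qquad\text{for every representation and every }\tilde K .
\end{equation}
For $\tilde K=0$, this bound is approached by changing the unit of the input, which scales the $G_j$ and leaves $F$ unchanged. The following lemma collects the basic properties of $\eta_\ell$.

\begin{lemma}\label{lem:basic}
The gain $\eta_\ell$ is nonincreasing in $\ell$, and the following holds.
\begin{enumerate}
\item[(i)] $\eta_\ell$ is the supremum of $\norm{y_\ell}_\infty$ over all free responses with $\lVert y_{[0,\ell-1]}\rVert_\infty\leq1$. If $\eta_\ell\leq1$, then every free response satisfies $\sup_{k\geq\ell}\norm{y_k}_\infty\leq\eta_\ell\lVert y_{[0,\ell-1]}\rVert_\infty$.
\item[(ii)] If $\det(zI-A)$ divides the real polynomial $z^\ell-\sum_{j=1}^\ell f_jz^{\ell-j}$, then $F_j=f_jI$ solves \eqref{eq:annih}. For observable single-output systems, there are no other solutions.
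\item[(iii)] If $(A,C)$ is observable and $\rho(A)\geq1$, then $\eta_\ell\geq\rho(A)$. If, in addition, there is a single output, then $\eta_\ell\geq M(A)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiplying \eqref{eq:annih} by $A$ shows monotonicity. The first part of (i) is linear programming duality, applied to each row of \eqref{eq:annih}. The second part follows by induction from $y_k=\sum_jF_jy_{k-j}$.

The first part of (ii) is the Cayley--Hamilton theorem. Conversely, if $Cp(A)=0$ for a polynomial $p$, then $p(A)=0$ by observability. With a single output, the minimal and characteristic polynomials of $A$ coincide, so the latter divides $p$.

For (iii), apply \eqref{eq:annih} to an eigenvector $x$ whose eigenvalue has modulus $\rho(A)$. Then $\rho(A)^\ell\norm{Cx}_\infty\leq\norm{F}_\infty\rho(A)^{\ell-1}\norm{Cx}_\infty$, and $Cx\neq0$. For a single output, let $f(q)=\sum_jF_jq^j$ and $\eta>\norm{f}_1\geq1$. The function $\eta(1-f)/(\eta^2-f)$ is a disc automorphism applied to $f/\eta$, so its modulus is at most one on the unit disc. It equals $1/\eta$ at the origin. By (ii), it vanishes at each $1/\lambda_i$ with $|\lambda_i|>1$, counting multiplicities. Jensen's inequality gives $1/\eta\leq1/M(A)$.
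\end{proof}

\begin{remark}\label{rem:meaning}
By Lemma \ref{lem:basic}(i), $\eta_\ell$ has two meanings that do not refer to any particular tightening. First, suppose that the model and the inputs are known, $w=0$, and the last $\ell$ outputs are known up to errors of size $\varepsilon$. Then $\eta_\ell\varepsilon$ is the smallest worst-case error of any predictor of the next output. Indeed, \eqref{eq:arx} attains this error, and two free responses $\pm y$ of size at most $\varepsilon$ in the window can produce the same measurements. Second, the maximal output admissible set $\{x:\norm{CA^kx}_\infty\leq y_{\max}\text{ for all }k\geq0\}$, with $y_{\max}>0$, is determined by the steps $k=0,\dots,\ell-1$ if and only if $\eta_\ell\leq1$.
\end{remark}

\section{Lag requirements without pre-stabilization}\label{sec:general}

At the shortest lag, the gain can be exponentially large: a chain of $n$ integrators has $\eta_n=2^n-1$. In this section, we determine how much a longer lag helps. Subsection \ref{ssec:poly} provides two lemmas on polynomials, Subsection \ref{ssec:main} contains the main bound, and Subsection \ref{ssec:exp} considers exponentially long lags.

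\subsection{Multiples of the characteristic polynomial}\label{ssec:poly}

The first lemma controls the Euclidean norm of the coefficients. It is the product construction of Hal\'asz \cite{Halasz}, see also \cite[Chapter 5]{Montgomery}, with the unstable eigenvalues reflected into the unit disc.

\begin{lemma}\label{lem:halasz}
For every $k\geq n$, there is $f\in\R^k$ such that $\det(zI-A)$ divides $z^k-\sum_{j=1}^kf_jz^{k-j}$ and
\begin{equation*}
 1+\norm{f}_2^2\leq M(A)^2\,16^{n^2/k}.
\end{equation*}
\end{lemma}
\begin{proof}
Let $d=\lfloor k/n\rfloor\geq1$. By Lachance et al.\ \cite{Lachance}, there is a polynomial $\psi$ of degree at most $d$ with $\psi(0)=1$, $\psi(1)=0$, and
\begin{equation*}
 \max_{|q|\leq1}|\psi(q)|=\Big(\cos\frac{\pi}{2(d+1)}\Big)^{-(d+1)}.
\end{equation*}
Since $-\ln\cos x\leq8\ln(2)x^2/\pi^2$ on $[0,\pi/4]$, this maximum is at most $4^{1/(d+1)}\leq4^{n/k}$. Write $\psi(q)=(1-q)\psi_1(q)$. Let $\lambda_i'=\lambda_i$ if $|\lambda_i|\leq1$ and $\lambda_i'=1/\bar\lambda_i$ otherwise, and define
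\begin{equation*}
 c(q)=\prod_{i=1}^n\psi_1(\lambda_i'q),\qquad h(q)=c(q)\det(I-qA).
\end{equation*}
Then $c(0)=1$ and $\deg c\leq k-n$. For $|q|=1$, we have $|1-\lambda_iq|=\max\{1,|\lambda_i|\}\,|1-\lambda_i'q|$, and thus $|h(q)|\leq M(A)4^{n^2/k}$. By Parseval's identity, the same bound holds for the Euclidean norm of the coefficients of $h$. It is preserved if the coefficients of $c$ are replaced by their real parts. The polynomial $z^kh(1/z)$ then has the required properties.
\end{proof}

The second lemma lets us multiply lower bounds that come from different groups of eigenvalues. For a real polynomial $a$ with $a(0)=1$ and $\deg a\leq\ell$, let
\begin{equation*}
 \eta_\ell[a]=\min\{\norm{h}_1-1:\ h\text{ is a real multiple of }a,\ h(0)=1,\ \deg h\leq\ell\}.
\end{equation*}
By Lemma \ref{lem:basic}(ii), an observable single-output system has $\eta_\ell\geq\eta_\ell[a]$ whenever $a$ divides $\det(I-qA)$.

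\begin{lemma}\label{lem:product}
Let $a_1,a_2$ be real polynomials with constant term one and $\deg(a_1a_2)\leq\ell$. Let $(y_k)_{k\in\mathbb Z}$ be a real sequence with $a_2(q)y=0$, $y_0=1$, and $\sum_{i=1}^\ell|y_{-i}|\leq\delta$, where $\delta>0$. Then
\begin{equation*}
 \eta_\ell[a_1a_2]\geq\max\{1,\delta^{-1}\}\,\eta_\ell[a_1].
\end{equation*}
\end{lemma}
\begin{proof}
The bound with factor one is immediate. Let $h=ca_1a_2$ attain $\eta_\ell[a_1a_2]$, and let $Y(q)=\sum_{k\geq0}y_kq^k$ as a formal power series. Since $a_2(q)y=0$, the product $a_2Y$ is a polynomial. Hence, $g=hY$ is a polynomial multiple of $a_1$ with $g(0)=1$. Since also $h(q)y=0$, its coefficients are
\begin{equation*}
 g_j=\sum_{0\leq i\leq j}h_iy_{j-i}=-\sum_{j<i\leq\ell}h_iy_{j-i}.
\end{equation*}
Thus, $\deg g<\ell$ and $\eta_\ell[a_1]\leq\norm{g}_1\leq\delta\sum_{i\geq1}|h_i|=\delta\,\eta_\ell[a_1a_2]$.
\end{proof}

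\subsection{Worst-case gain for polynomial lags}\label{ssec:main}

We now come to the first main result.

\begin{theorem}\label{th:general}
Let $\ell\geq n$.
\begin{enumerate}
\item[(i)] Every system of order $n$ satisfies
\begin{equation}\label{eq:upper}
 \eta_\ell\leq2\sqrt n\;M(A)\;16^{n^2/\ell}.
\end{equation}
\item[(ii)] If $n\geq64$, then for every $M\geq1$ there is a minimal single-input single-output system of order $n$, depending on $\ell$, with $M(A)=M$ and
\begin{equation}\label{eq:lower}
 \eta_\ell\geq\frac{\ln n}{34\ln\ell}\,\sqrt n\;M\;2^{n^2/(18\ell)}.
\end{equation}
\end{enumerate}
\end{theorem}

If $\ell$ is bounded by a fixed power of $n$, the two bounds differ only in the constants in front and in the exponent. In this range, a longer lag reduces the worst-case gain until $\ell$ is of order $n^2$, after which the gain stays at order $\sqrt n\,M$.

Lemma \ref{lem:halasz} and the Cauchy--Schwarz inequality alone give a factor $\sqrt\ell$ in place of $\sqrt n$. To remove this loss, we use the lemma only to bound the growth of a Gram determinant, and then show that a large gain forces an optimally weighted Gram determinant to grow at every step. The use of an extremal volume is in the spirit of \cite{Schaeffer,Gluskin}. In (ii), the eigenvalues responsible for $\sqrt n$ are those used for power sums by Andersson \cite{Andersson}.

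\begin{proof}
To show (i), let $v_k\in\R^n$ be the coefficient vector of the remainder of $z^k$ modulo $\det(zI-A)$. Then $v_0,\dots,v_{n-1}$ is the standard basis. By Lemma \ref{lem:basic}(ii), any relation $v_k=\sum_{j<k}c_jv_j$ implies $\eta_k\leq\norm{c}_1$. For $k\geq n$, define
\begin{equation*}
 W_k=\sum_{j=0}^{k-1}v_jv_j^\top,\qquad
 \Delta_k=\max_{\mu}\ \det\sum_{j=0}^{k-1}\mu_jv_jv_j^\top,
\end{equation*}
where $\mu$ ranges over the probability vectors. We have
\begin{equation}\label{eq:sandwich}
 0<k^{-n}\det W_k\leq\Delta_k\leq n^{-n}\det W_k .
\end{equation}
The lower bound uses uniform weights. The upper bound follows from the Cauchy--Binet formula, because a product of $n$ weights with distinct indices is at most $n^{-n}$. Moreover, $v_k^\top W_k^{-1}v_k$ is the least value of $\norm{c}_2^2$ in a relation $v_k=\sum_{j<k}c_jv_j$. Lemma \ref{lem:halasz} therefore gives
\begin{equation}\label{eq:Wgrowth}
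 \frac{\det W_{k+1}}{\det W_k}=1+v_k^\top W_k^{-1}v_k\leq M(A)^2\,16^{n^2/k}.
\end{equation}

Next, let $\mu$ attain $\Delta_k$, and put $S=\sum_{j<k}\mu_jv_jv_j^\top$ and $s=v_k^\top S^{-1}v_k$. The coefficients $c_j=\mu_jv_j^\top S^{-1}v_k$ satisfy $\sum_jc_jv_j=v_k$, and
\begin{equation*}
 \eta_k^2\leq\norm{c}_1^2\leq\sum_j\mu_j(v_j^\top S^{-1}v_k)^2=s .
\end{equation*}
Moving the weight $1/n$ to $v_k$ yields
\begin{equation}\label{eq:increment}
 \Delta_{k+1}\geq\det\Big(\big(1-\tfrac1n\big)S+\tfrac1nv_kv_k^\top\Big)
 =\big(1-\tfrac1n\big)^{n-1}\big(1-\tfrac1n+\tfrac sn\big)\Delta_k
 \geq\frac{\eta_k^2}{en}\,\Delta_k ,
\end{equation}
with $0^0=1$ if $n=1$.

Now let $k_0=\max\{n,\lceil\ell/2\rceil\}$ and $J=\ell+1-k_0\geq1$. We multiply \eqref{eq:increment} over $k=k_0,\dots,\ell$ and use $\eta_\ell\leq\eta_k$, \eqref{eq:sandwich}, and \eqref{eq:Wgrowth}. This gives
\begin{equation*}
 \Big(\frac{\eta_\ell^2}{en}\Big)^J\leq\frac{\Delta_{\ell+1}}{\Delta_{k_0}}
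 \leq\Big(\frac{k_0}{n}\Big)^n\Big(M(A)^2\,16^{2n^2/\ell}\Big)^J .
\end{equation*}
If $k_0=n$, then $(k_0/n)^{n/J}=1$. Otherwise, $J\geq k_0$ and $(k_0/n)^{n/J}\leq(k_0/n)^{n/k_0}\leq e^{1/e}$. Since $e^{1+1/e}<4$, we obtain \eqref{eq:upper}.

To show (ii), we construct three factors of $\det(I-qA)$. For the first one, let $Q$ be the power of two in $(n/8,n/4]$, so that $Q>\sqrt n$. Let $r=1+\lceil\ln\ell/\ln Q\rceil$. Then $Q^r\geq\ell+2$ and $r-1\leq3\ln\ell/\ln n$. Choose $\omega$ with $\mathbb F_{Q^r}=\mathbb F_Q(\omega)$. By Katz \cite[Theorem 1]{Katz}, every nontrivial multiplicative character $\chi$ of $\mathbb F_{Q^r}$ satisfies
\begin{equation*}
 \Big|\sum_{x\in\mathbb F_Q}\chi(x+\omega)\Big|\leq(r-1)\sqrt Q .
\end{equation*}
Take $\chi$ of order $Q^r-1$, so that $\chi,\chi^2,\dots,\chi^\ell$ are nontrivial. Put $z_x=\chi(x+\omega)$ and $a_1(q)=\prod_x(1-z_xq)(1-\bar z_xq)$. Any multiple $1-\sum_{j=1}^\ell f_jq^j$ of $a_1$ vanishes at all $z_x$. Summing over $x$ gives $Q\leq\norm{f}_1(r-1)\sqrt Q$, and hence
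\begin{equation}\label{eq:a1}
 \eta_\ell[a_1]\geq\frac{\sqrt Q}{r-1}\geq\frac{\ln n}{3\sqrt8\,\ln\ell}\sqrt n .
\end{equation}

The second factor is $a_2=(1-q)^{2m-1}$ with $m=\lfloor n/4\rfloor$. The discrete Chebyshev polynomials $P_0,\dots,P_\ell$ have $\deg P_j=j$, are orthogonal on $\{0,\dots,\ell\}$, and satisfy
\begin{equation*}
 P_j(0)=1,\qquad N_j\coloneqq\sum_{i=0}^\ell P_j(i)^2=\frac{(\ell-j)!\,(\ell+j+1)!}{(2j+1)\,(\ell!)^2},
\end{equation*}
see \cite[Section 9.5]{Koekoek} with both Hahn parameters equal to zero. With $R_j=(\ell!)^2/((\ell-j)!(\ell+j)!)$, we have $1/N_j=R_j-R_{j+1}$ for $j<m$. Thus, $p=(1-R_m)^{-1}\sum_{j<m}P_j/N_j$ satisfies $p(0)=1$ and $\sum_{i=0}^\ell p(i)^2=(1-R_m)^{-1}$. The sequence $y_k=p(-k)^2$ is a polynomial of degree at most $2m-2$, so $a_2(q)y=0$. Lemma \ref{lem:product} applies with $\delta^{-1}=R_m^{-1}-1$, where
\begin{equation*}
 R_m^{-1}=\prod_{j=1}^m\Big(1+\frac{m}{\ell-m+j}\Big)\geq\Big(1+\frac m\ell\Big)^m\geq2^{m^2/\ell}\geq2^{n^2/(18\ell)} .
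\end{equation*}

The third factor is $a_3=1-Mq$. If $M>1$, Lemma \ref{lem:product} applies with $y_k=M^k$ and $\delta^{-1}=M-1$. If $M=1$, we only use that a further factor cannot decrease $\eta_\ell[\cdot]$. The product $a_1a_2a_3$ has degree $2Q+2m\leq n$. Since $\max\{1,x-1\}\geq x/2$, we arrive at
\begin{equation*}
 \eta_\ell[a_1a_2a_3]\geq\tfrac14\,M\,2^{n^2/(18\ell)}\,\eta_\ell[a_1].
\end{equation*}
Adding zero eigenvalues gives a system of order $n$ with $M(A)=M$. Inequality \eqref{eq:lower} follows from \eqref{eq:a1} and $12\sqrt8<34$.
\end{proof}

\begin{remark}
Theorem \ref{th:general} contains an inequality for power sums $s_k=\sum_{j=1}^nb_jz_j^k$ with $|z_j|\geq1$ and arbitrary complex $b_j$. If $s_0\neq0$, then $\operatorname{Re}(s_{\ell-k}/s_0)$ is a free response of a system of order $2n$ with $M(A)=1$. Taking $\ell=4n^2$ gives
\begin{equation*}
 \max_{1\leq k\leq4n^2}|s_k|\geq\frac{|s_0|}{46\sqrt n}.
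\end{equation*}
This order is classical for positive coefficients, see \cite[Chapter 5]{Montgomery}. For arbitrary coefficients, Lemma \ref{lem:halasz} by itself gives only the order $|s_0|/n$.
\end{remark}

\subsection{Reaching a constant gain}\label{ssec:exp}

If $\rho(A)\leq1$, the only factor in \eqref{eq:upper} that grows with $n$ at long lags is $\sqrt n$. It can be removed, at an exponential price.

\begin{theorem}\label{th:marginal}
For $\kappa>1$, let $\ell_\kappa(n)$ be the smallest lag for which all systems of order $n$ with $\rho(A)\leq1$ satisfy $\eta_\ell\leq\kappa$. There is $c_\kappa>0$ such that, for all $n\geq2$,
\begin{equation*}
 \frac14\exp\Big(\frac{\lfloor n/2\rfloor}{2\kappa^2}\Big)\leq\ell_\kappa(n)\leq\exp(c_\kappa n).
\end{equation*}
\end{theorem}

The lower bound is the random construction of Erd\H{o}s and R\'enyi \cite{Erdos}. For the upper bound, we combine Theorem \ref{th:general} with symmetric tensor powers, a device that Barvinok \cite{Barvinok} used to approximate norms.

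\begin{proof}
Let $m=\lfloor n/2\rfloor$, and draw $\omega_1,\dots,\omega_m$ independently and uniformly from $[0,2\pi)$. The sequence $y_k=\sum_j\cos((\ell-k)\omega_j)$ is a free response of a system of order $n$ with $\rho(A)=1$, and $y_\ell=m$. By Hoeffding's inequality and a union bound, $\max_{0\leq k<\ell}|y_k|\leq\sqrt{2m\ln(4\ell)}$ with probability at least $1/2$. By Lemma \ref{lem:basic}(i), some system therefore has $\eta_\ell^2\geq m/(2\ln(4\ell))$, which proves the lower bound.

For the upper bound, let $s=\beta n$ with a positive integer $\beta$. Along $x_{k+1}=Ax_k$, the monomials of degree $s$ in the entries of $x_k$ form the state of a linear system of order
\begin{equation*}
 n_s=\binom{n+s-1}{s}\leq\big(e(1+\beta)\big)^n .
\end{equation*}
Its eigenvalues are products of eigenvalues of $A$, so its Mahler measure is one. The entrywise $s$-th power of $Cx_k$ is an output of this system. For $\ell=n_s^2$, Theorem \ref{th:general}(i) and Lemma \ref{lem:basic}(i) show that the gain of the original system satisfies
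\begin{equation*}
 \eta_\ell\leq(32\sqrt{n_s})^{1/s}\leq\big(32\sqrt{e(1+\beta)}\big)^{1/\beta}.
\end{equation*}
This is at most $\kappa$ for some $\beta$ that depends only on $\kappa$, and we take $c_\kappa=2\ln(e(1+\beta))$.
\end{proof}

\section{Lag requirements with pre-stabilization}\label{sec:stable}

By \eqref{eq:etaA} and Lemma \ref{lem:basic}(iii), an observable plant with $D=0$ and $\rho(A)>1$ has $\eta_A>1$ for every lag and every feedback gain. To benefit from a pre-stabilizing controller, one can instead write the difference equation for the closed loop. In this section, \eqref{eq:sys} therefore describes the loop with a fixed controller. Its input $u$ is the auxiliary input $\nu$, its output $y$ collects the constrained signals, including the plant input, and its order $n$ counts the controller states. We locate the lag at which the gain reaches one in Subsection \ref{ssec:threshold} and draw consequences in Subsection \ref{ssec:tightening}.

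\subsection{The lag threshold}\label{ssec:threshold}

For $0\leq\rho<1$, let
\begin{equation*}
 \tau(\rho)=\frac{1+\rho}{1-\rho},
\end{equation*}
and let $\ell^\ast(n,\rho)$ be the smallest lag for which all systems of order $n$ with $\rho(A)\leq\rho$ satisfy $\eta_\ell\leq1$. We first express $A^\ell$ as a power series in $A$ with small coefficients.

\begin{lemma}\label{lem:interp}
If $\rho(A)<r<1$, then $A^\ell=\sum_{k\geq0}g_kA^k$ for a power series $g$ with
\begin{equation}\label{eq:g}
 \norm{g}_1\leq(2n-1)\,r^\ell\prod_{i=1}^n\frac{1-r|\lambda_i|}{r-|\lambda_i|}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Theta(z)=\prod_i(z-\lambda_i)/(1-\bar\lambda_iz)$. We use the classical solution of the minimal interpolation problem in the Hardy space $H^\infty$, see \cite[Chapter 8]{Duren} and \cite{Sarason}. The set $z^\ell+\Theta H^\infty$ contains an element $g$ of least supremum norm, this element is a constant multiple of a Blaschke product of degree at most $n-1$, and
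\begin{equation*}
 \norm{g}_{H^\infty}=\sup_{\norm{f}_{H^1}\leq1}\Big|\frac1{2\pi i}\oint_{|z|=1}\frac{z^\ell f(z)}{\Theta(z)}\,dz\Big| .
\end{equation*}
Since $\Theta(A)=0$, we have $g(A)=A^\ell$. We move the contour to $|z|=r$. There, the mean of $|f|$ is at most one and $|\Theta(z)|\geq\prod_i(r-|\lambda_i|)/(1-r|\lambda_i|)$. It thus remains to show $\norm{g}_1\leq(2n-1)\norm{g}_{H^\infty}$, which is the inequality of Boyd and Doyle \cite{Boyd}. Indeed, the Hankel matrices $(g_{i+j+1})_{i,j\geq0}$ and $(g_{i+j+2})_{i,j\geq0}$ have rank at most $n-1$ and operator norm at most $\norm{g}_{H^\infty}$. Their trace norms bound the absolute sums of their diagonals, which contain all coefficients except $g_0$. Finally, $|g_0|\leq\norm{g}_{H^\infty}$.
\end{proof}

\begin{theorem}\label{th:stable}
Let $0\leq\rho<1$ and $\tau=\tau(\rho)$.
\begin{enumerate}
\item[(i)] Let $0<\gamma\leq1$ and $\Lambda=\ln(2n/\gamma)$. A system of order $n$ with $\rho(A)\leq\rho$ satisfies $\eta_\ell<\gamma$ whenever
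\begin{equation}\label{eq:lag}
 \ell\geq\sum_{i=1}^n\tau(|\lambda_i|)+\tfrac43\,\tau\max\{n^{1/3}\Lambda^{2/3},\Lambda\}.
\end{equation}
\item[(ii)] If an observable single-output system with characteristic polynomial $(z-\rho)^n$ satisfies $\eta_\ell\leq1$, then
\begin{equation}\label{eq:laglower}
 \ell\geq\tau\big(n-4\sqrt{n\ln(9n)}\big).
\end{equation}
\end{enumerate}
Consequently, as $n\to\infty$ and uniformly in $\rho\in[0,1)$,
\begin{equation}\label{eq:threshold}
 \ell^\ast(n,\rho)=n\,\frac{1+\rho}{1-\rho}\Big(1+O\big(\sqrt{\ln(n)/n}\big)\Big).
\end{equation}
\end{theorem}

The sum in \eqref{eq:lag} is at most $n\tau$. Bounds on the order and the spectral radius are therefore enough to choose the lag, and no bound on transients, eigenvector conditioning, or observability is needed. Stability alone does not make the shortest lag adequate. For instance, an $n$-fold pole at $1/2$ gives $\eta_n=(3/2)^n-1$, and the gain reaches one at lag $(3+o(1))n$. By Remark \ref{rem:meaning}, \eqref{eq:threshold} is also the worst-case number of steps that determine a maximal output admissible set for hypercube constraints.

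The proof of (i) follows the interpolation approach of Szehr et al.\ \cite{SRW}, which already leads to the term $n\tau$ for fixed $\rho$. Passing through a rational interpolant in Lemma \ref{lem:interp} makes the prefactor independent of $\rho$, and this gives the uniformity in \eqref{eq:threshold}. The example in (ii) is suggested by the fact that the Taylor coefficients of the $n$-th power of a Blaschke factor become small beyond the index $n\tau$, see Szehr and Zarouf \cite{SZ}. We filter such a power so that its peak lies near this index.

\begin{proof}
Both parts use the substitution $\zeta=\tau(1-z)/(1+z)$, for which
\begin{equation}\label{eq:bilinear}
 b(z)\coloneqq\frac{z-\rho}{1-\rho z}=\frac{1-\zeta}{1+\zeta},\qquad
 \frac{1+b(z)}2=\frac1{1+\zeta},\qquad
 \frac{1-\rho}{1-\rho z}=\frac{1+\zeta/\tau}{1+\zeta}.
\end{equation}
For $0<\epsilon\leq1/2$, let $r=(\tau-\epsilon)/(\tau+\epsilon)$. This is the point with $\zeta=\epsilon$, so $\rho<r<1$. We also use
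\begin{equation}\label{eq:log}
 2x\leq\ln\frac{1+x}{1-x}\leq\frac{2x}{1-x^2},\qquad0\leq x<1 .
\end{equation}

To show (i), let $\tau_i=\tau(|\lambda_i|)\leq\tau$. By the first identity in \eqref{eq:bilinear}, with $|\lambda_i|$ in place of $\rho$, the $i$-th factor in \eqref{eq:g} equals $(1+\epsilon\tau_i/\tau)/(1-\epsilon\tau_i/\tau)$. Lemma \ref{lem:interp}, \eqref{eq:log}, and $(1-\epsilon^2)^{-1}\leq1+\frac43\epsilon^2$ yield
\begin{equation*}
 \norm{g}_1\leq(2n-1)\exp\Big(-\frac{2\epsilon}{\tau}\Big(\ell-\sum_i\tau_i-\tfrac43\epsilon^2n\tau\Big)\Big).
\end{equation*}
Choose $\epsilon=\frac12\min\{1,(\Lambda/n)^{1/3}\}$. Then $\frac43\epsilon^2n+\Lambda/(2\epsilon)\leq\frac43\max\{n^{1/3}\Lambda^{2/3},\Lambda\}$, so \eqref{eq:lag} implies $\norm{g}_1\leq(2n-1)e^{-\Lambda}<\gamma$. Every free response is bounded and satisfies $y_{k+\ell}=\sum_jg_jy_{k+j}$. Hence,
\begin{equation*}
 \sup_{k\geq\ell}\norm{y_k}_\infty\leq\norm{g}_1\,\sup_{k\geq0}\norm{y_k}_\infty .
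\end{equation*}
As $\norm{g}_1<1$, the supremum on the right is attained for some $k<\ell$. Lemma \ref{lem:basic}(i) now gives $\eta_\ell\leq\norm{g}_1<\gamma$.

To show (ii), let $\Lambda_0=\ln(9n)$. We may assume $n>16\Lambda_0$, since \eqref{eq:laglower} is trivial otherwise. Set
\begin{equation*}
 \epsilon=\sqrt{\Lambda_0/(8n)}<0.1,\qquad m=\lceil4\epsilon n\rceil,\qquad s=n-2-m\geq0,
\end{equation*}
and define
\begin{equation*}
 \phi(z)=\sum_{k\geq0}y_kz^k=\Big(\frac{1-\rho}{1-\rho z}\Big)^2\,b(z)^{s}\Big(\frac{1+b(z)}2\Big)^m .
\end{equation*}
Since $(1-\rho z)^n\phi(z)$ is a real polynomial of degree less than $n$, the sequence $y$ is a free response of the given system.

We first bound its early samples. On $|z|=r$, we have $\operatorname{Re}\zeta\geq\epsilon$. With $X=|1+\zeta|^2\geq1$, it follows that $|b|^2=1-4\operatorname{Re}(\zeta)/X\leq e^{-4\epsilon/X}$. Using $1/X\geq1-\ln X$ and $m\geq4\epsilon s$, we get
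\begin{equation*}
 |b|^s\,\Big|\frac{1+b}2\Big|^m\leq\exp\Big(-\frac{2\epsilon s}X-\frac m2\ln X\Big)\leq e^{-2\epsilon s}.
\end{equation*}
The mean of $(1-\rho)^2/|1-\rho z|^2$ over this circle is $(1-\rho)^2/(1-\rho^2r^2)\leq1/\tau$. Cauchy's formula and \eqref{eq:log} thus give
\begin{equation}\label{eq:early}
 |y_k|\leq\frac1\tau\exp\Big(\frac{2\epsilon k}{\tau(1-\epsilon^2)}-2\epsilon s\Big).
\end{equation}

Next, we bound the peak from below. Let $z_0\in(0,1)$ be the point with $\zeta=1/n$, so that $1-z_0\geq1/(n\tau)$. By \eqref{eq:bilinear}, each of the $n$ factors of $\phi(z_0)$ is at least $(n-1)/(n+1)$. Therefore,
\begin{equation}\label{eq:peak}
 \sup_k|y_k|\geq(1-z_0)\,\phi(z_0)\geq\frac1{n\tau}\Big(\frac{n-1}{n+1}\Big)^n\geq\frac1{9n\tau}.
\end{equation}
If $\eta_\ell\leq1$, then this supremum is attained for some $k<\ell$ by Lemma \ref{lem:basic}(i). Comparing \eqref{eq:early} with \eqref{eq:peak} yields
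\begin{equation*}
 \frac\ell\tau\geq(1-\epsilon^2)\Big(s-\frac{\Lambda_0}{2\epsilon}\Big)
 \geq n-3-4\epsilon n-\frac{\Lambda_0}{2\epsilon}-\epsilon^2n
 =n-\sqrt{8n\Lambda_0}-3-\frac{\Lambda_0}8 .
\end{equation*}
Since $3+\Lambda_0/8\leq4\Lambda_0\leq\sqrt{n\Lambda_0}$, this proves \eqref{eq:laglower}. Finally, (i) with $\gamma=1$ and (ii) imply \eqref{eq:threshold}.
\end{proof}

\subsection{Consequences for the constraint tightening}\label{ssec:tightening}

Let $(u^d,y^d)$ be a recorded trajectory of \eqref{eq:sys}. With a window of length $\ell$ and horizon $L$, the predictions $\bar u,\bar y$ at a time $t\geq\ell$, indexed by $-\ell,\dots,L-1$, are constrained in \cite{BerberichA,Kloeppelt} by
\begin{equation}\label{eq:hankel}
 \begin{bmatrix}\bar u\\ \bar y+\sigma\end{bmatrix}
 =\begin{bmatrix}H_{L+\ell}(u^d)\\ H_{L+\ell}(y^d)\end{bmatrix}\alpha,\qquad
 \begin{bmatrix}\bar u_{[-\ell,-1]}\\ \bar y_{[-\ell,-1]}\end{bmatrix}
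 =\begin{bmatrix}u_{[t-\ell,t-1]}\\ y_{[t-\ell,t-1]}\end{bmatrix},
\end{equation}
where $\sigma$ is a slack variable.

\begin{corollary}\label{cor:tight}
Suppose that $\rho(A)\leq\rho<1$ and that \eqref{eq:lag} holds for some $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] A representation with $\norm{F}_\infty=\eta_\ell$ satisfies
\begin{equation*}
 \bar d_\infty\leq\frac{\tilde w_{\max}}{1-\norm{F}_\infty}\leq\frac{1+\gamma}{1-\gamma}\,\bar d_\infty .
\end{equation*}
\item[(ii)] If \eqref{eq:hankel} holds and $\bar u_{[0,L-1]}$ is applied from time $t$ on, then, for $k=0,\dots,L-1$,
\begin{equation}\label{eq:error}
 \norm{y_{t+k}-\bar y_k}_\infty\leq(1+\gamma)\big(\bar d_\infty(1+\norm{\alpha}_1)+\norm{\sigma}_\infty\big).
\end{equation}
\end{enumerate}
\end{corollary}

The middle term in (i) is a norm-based disturbance bound of the kind used in \cite{Blanchini,Polyak}. It does not grow with the prediction step, and it is nearly exact for small $\gamma$, although the longer equation has a different disturbance $\tilde w$. Part (ii) is an output-feedback counterpart of \cite[Lemma 2]{Kloeppelt}, and we follow the error decomposition of \cite{BerberichA}. It does not require the optimal representation to be known, but evaluating it does require an upper bound on $\bar d_\infty$.

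\begin{proof}
Let $d$ be the output caused by the disturbances alone, starting from zero state and extended by zero to negative times. It satisfies $d_k=\sum_jF_jd_{k-j}+\tilde w_k$. By induction, $\norm{d_k}_\infty\leq\tilde w_{\max}/(1-\norm{F}_\infty)$, which is the first inequality in (i). The second one follows from \eqref{eq:wtilde} and Theorem \ref{th:stable}(i).

For (ii), write $y=\hat y+d$ and $y^d=\hat y^d+d^d$, where $\hat y$ and $\hat y^d$ are the undisturbed outputs for the same initial states and inputs. Then $e=\hat y_{[t-\ell,t+L-1]}-H_{L+\ell}(\hat y^d)\alpha$ is the difference of two undisturbed outputs with the same input $\bar u$, and hence a segment of a free response. By \eqref{eq:hankel},
\begin{equation*}
 y_{[t-\ell,t+L-1]}-\bar y=e+\varepsilon,\qquad
 \varepsilon=d_{[t-\ell,t+L-1]}+\sigma-H_{L+\ell}(d^d)\alpha ,
\end{equation*}
and $\norm{\varepsilon}_\infty\leq\bar d_\infty(1+\norm{\alpha}_1)+\norm{\sigma}_\infty$. The left-hand side vanishes on the first $\ell$ samples, so $e=-\varepsilon$ there. By Lemma \ref{lem:basic}(i), all later samples of $e$ have norm at most $\gamma\norm{\varepsilon}_\infty$. This proves \eqref{eq:error}.
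\end{proof}

\section{Example}\label{sec:example}

We take the two-mass-spring system of \cite[Section V]{Kloeppelt}, with the position of the second mass as the only output. The sampled system is observable and has the eigenvalues $1,1,e^{\pm i\sqrt6}$. With $c=\cos\sqrt6\approx-0.77$,
\begin{equation*}
 \det(I-qA)=1-(2+2c)q+(2+4c)q^2-(2+2c)q^3+q^4 ,
\end{equation*}
so Lemma \ref{lem:basic}(ii) gives $\eta_4=2(2+2c)-(2+4c)+1=3$. By \eqref{eq:etaA}, the terms $\eta_A^k$ at lag four are at least $3^k$ for every pre-stabilizing gain. Theorem \ref{th:marginal} shows that longer lags bring $\eta_\ell$ arbitrarily close to one. They never reach one, because the rigid-body motion $y_k=2k/(\ell-1)-1$ gives $\eta_\ell\geq(\ell+1)/(\ell-1)$.

In contrast, the matrices and the state-feedback gain $K$ printed in \cite{Kloeppelt} give
\begin{equation*}
 \det\big(I-q(A+BK)\big)\approx1+0.06q-0.03q^2-0.14q^3+0.08q^4 .
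\end{equation*}
The equation of this closed loop, with input $\nu$, thus has $\eta_4<1/3$ for any choice of outputs. Here the shortest lag is already sufficient. Theorem \ref{th:stable}(ii) shows that this can fail for loops with repeated poles.

\section{Conclusion}\label{sec:conclusion}

We studied how far a longer lag can reduce the norm that drives a norm-based output-feedback tightening. For polynomial lags and large $n$, the worst-case autoregressive gain is $\sqrt n\,M\exp(\Theta(n^2/\ell))$ up to a constant factor. For spectral radius at most one, a constant gain requires an exponential lag in the worst case. For spectral radius at most $\rho<1$, the worst-case gain reaches one at a lag asymptotic to $n(1+\rho)/(1-\rho)$. Beyond this lag, errors in the initial window are no longer amplified.

We have not determined the best constant in the exponent of Theorem \ref{th:general}, nor whether $\ell^\ast(n,\rho)\leq\lceil n(1+\rho)/(1-\rho)\rceil$ for every $n$. Building a recursively feasible scheme on \eqref{eq:error}, with $\rho$ and $\bar d_\infty$ certified from noisy data, is a separate problem.

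\end{document}
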